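# Random Penalty Weights Bound the Length and Model Size of the Lasso Path on Every Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Lasso path is a forward-backward selection procedure with small coefficients and stable fitted values. In the worst case it has two defects:**

- **it can take exponentially many steps;**
- **it can select every feature, even when all sparse eigenvalues are bounded away from zero.**

**We show that independent random penalty weights close to one control both. Let $M$ be the optimal Lasso value at penalty level $\lambda$, divided by $\lambda^2$. For every design with $d$ normalized features and every response, the reweighted path reaches $\lambda$ in $O(M\ln^2 d)$ expected steps and selects $O(M\ln d)$ features in expectation. The constants depend only on the size of the perturbation. Without the weights, exponentially many steps can be needed when $M\le 10$. Under a lower sparse eigenvalue condition, with no upper eigenvalue condition, the path comes arbitrarily close to the best $k$-term error with high probability. It uses $O(k\ln^2 d)$ features, and its number of steps is nearly linear in $k$ and logarithmic in the accuracy. All upper bounds concern the reweighted problem, and the step bounds diverge as $\lambda\to0$.**

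***Index Terms*—Feature selection, greedy algorithms, Lasso, path following, smoothed analysis.**

## I. Introduction

Let $\mathbf f_1,\ldots,\mathbf f_d\in R^n$ be feature vectors, let $X=[\mathbf f_1,\ldots,\mathbf f_d]$, and let $\mathbf y\in R^n$ be a response. The dimension $d\ge2$ may be much larger than $n$. We write $\langle \mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/n$ and $\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle$, and assume throughout that $\|\mathbf f_j\|\le1$. Subset selection is the problem

$$\min_{\beta\in R^d}\ Q(\beta)=\|\mathbf y-X\beta\|^2\quad\text{subject to }\|\beta\|_0\le k.\tag{1}$$

Zhang [20] approximates (1) by FoBa, a greedy algorithm that both adds and deletes features. His analysis needs only a lower bound on the sparse eigenvalues of the design. He closes by observing that methods which imitate (1) can be unstable, and he asks for a path-following method that gives sparsity and small coefficients together.

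The natural candidate is the Lasso,

$$\hat\beta(\lambda)=\arg\min_{\beta\in R^d}\Big[Q(\beta)+2\lambda\sum_{j=1}^d w_j|\beta_j|\Big],\tag{2}$$

with all $w_j=1$. The homotopy, or LARS, algorithm [7], [16] computes $\hat\beta(\lambda)$ for decreasing $\lambda$ by forward and backward steps. The coefficients are small, and the fitted values are a 1-Lipschitz function of $\mathbf y$. What is missing is control of the following two quantities.

- **Model size.** The standard bounds on $\|\hat\beta\|_0$ involve the *largest* eigenvalue or largest sparse eigenvalue of the design [4], [5], [19]. A single common factor among the features makes these bounds useless, although it does not affect the guarantees for FoBa.
- **Number of steps.** The path can have $(3^d+1)/2$ linear pieces [13]. It has $k$ steps for noiseless $k$-sparse targets under a mutual coherence condition [6]. Li and Singer [12] give bounds polynomial in $n$ and $d$ when Gaussian noise is added to the entries of $X$. Approximate paths with few pieces also exist [13], but these do not bound the number of forward and backward steps.

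We show that both quantities are controlled once the weights $w_j$ are drawn at random from a suitable distribution near one. This is the same as running ordinary LARS on the columns $\mathbf f_j/w_j$. Rescaling columns leaves problem (1) unchanged, and it leaves every correlation between features unchanged. Nevertheless, our bounds hold for every design and depend on $d$ only through its logarithm.

Random penalty weights were introduced by Meinshausen and Bühlmann [14] for a different purpose, consistent selection by resampling. The closest idea to ours comes from linear programming. Kelner and Spielman [9] perturb the right-hand sides of constraints by exponential variables to bound the number of simplex pivots; see also [2]. Those analyses also randomize a direction of travel, and their bounds are polynomial in the dimension. Here the direction $\mathbf y$ is arbitrary, and the role of the dimension is played by the following quantity.

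*Definition 1.1:* For $\lambda>0$, let

$$M(\lambda)=\lambda^{-2}\min_{\beta}\big[Q(\beta)+2\lambda\|\beta\|_1\big].$$

A *step* is a pair $(j,\lambda')$ such that the indicator of $\hat\beta_j\neq0$ is not locally constant at $\lambda'$. Let $N(\lambda)$ be the number of steps with $\lambda'\ge\lambda$.

The number $M(\lambda)$ does not depend on the weights. It is at most $\|\mathbf y\|^2/\lambda^2$, and it is at most $2\|\bar\beta\|_1/\lambda$ if $\mathbf y=X\bar\beta$.

The design and the response are fixed unless stated otherwise, and $\mathbf E$ and $\Pr$ refer to the weights. The letter $C$ denotes absolute constants.

## II. Limitations of the Ordinary Lasso Path

One might hope that long paths and large models occur only at very small penalties, where $M(\lambda)$ is large. They do not.

*Proposition 2.1:*

1. For every $p\ge1$ there is a problem with $d=2p$ and a level $\lambda$ with $M(\lambda)\le10$ such that the ordinary Lasso path has $N(\lambda)\ge(3^p-1)/2$.
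2. For every fixed $w\in[1,3]^d$ there is a problem with $X^\top X/n\succeq I/4$ and a level $\lambda$ with $M(\lambda)\le64$ such that $\|\hat\beta(\lambda)\|_0=d$.

The first example compresses the path of [13] into a bounded range of penalties. The second shows that no fixed choice of weights near one works for all designs. In both, many features are nearly tied for entry. Random weights break these ties.

## III. The Randomly Weighted Path

Fix a perturbation size $\epsilon\in(0,1]$, and put

$$\ell=\ln(1+d),\qquad L=\ell/\epsilon.$$

Let $\xi_1,\ldots,\xi_d$ be independent standard exponential variables, and set

$$w_j=1+L^{-1}\ln(1+d\,\xi_j).\tag{3}$$

Then $w_j\ge1$, and Jensen's inequality gives $\mathbf Ew_j\le1+\epsilon$ and $\mathbf E\max_jw_j\le1+2\epsilon$. The event

$$\mathcal W=\{\max_j w_j\le1+2\epsilon\}=\{\max_j\xi_j\le d+2\}$$

fails with probability at most $de^{-d-2}$. The procedure is listed in Fig. 1.

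```
Input:  f_1, ..., f_d, y, and λ > 0, ε in (0,1]
Output: the solutions of (2) at all levels λ' ≥ λ
draw w_1, ..., w_d from (3)
let F = ∅, β = 0, λ' = ∞
while (λ' > λ)
    decrease λ', keeping β_j = 0 for j ∉ F and
      <f_j, y − Xβ> = λ' θ_j w_j for j ∈ F,
      until λ' = λ or one of the following occurs
    // forward step
    if |<f_i, y − Xβ>| reaches λ' w_i for some i ∉ F
        add i to F and let θ_i be the sign of <f_i, y − Xβ>
    // backward step
    if β_j returns to 0 for some j ∈ F
        remove j from F
end
```

Fig. 1. The randomly weighted Lasso path.

With the usual factorization updates [7], one step costs $O(nd)$ arithmetic operations. The weights preserve the good properties of the Lasso.

*Proposition 3.1:* Almost surely, (2) has a unique solution for all $\mathbf y$ and $\lambda>0$, and the map $\mathbf y\mapsto X\hat\beta(\lambda)$ is 1-Lipschitz. For fixed $\mathbf y$, almost surely no two steps occur at the same level. On $\mathcal W$, the vector $\hat\beta(\lambda)$ minimizes the ordinary Lasso objective to within a factor $1+2\epsilon$.

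Our main result assumes nothing beyond the normalization of the columns.

*Theorem 3.1:* For every design, every response and every $\lambda>0$,

$$\mathbf E\|\hat\beta(\lambda)\|_0\le2\,\epsilon^{-1}\ell\,M(\lambda),\qquad \mathbf EN(\lambda)\le21\,\epsilon^{-3/2}\ell^2\,M(\lambda).$$

In addition, $\mathbf EN(\lambda)\le13\,\epsilon^{-1}\ell^{3/2}\sqrt{\min(n,d)}\,\|\mathbf y\|/\lambda$.

On the first example of Proposition 2.1, the weights reduce the number of steps from exponential in $d$ to $O(\ln^2d)$, for fixed $\epsilon$. At the usual statistical scale $\lambda\asymp\|\mathbf y\|\sqrt{\ln d/n}$, the theorem gives $O(n\ln d)$ steps on every design.

The linear dependence on $M$ cannot be improved. For orthonormal features, $\mathbf y=4(\mathbf f_1+\cdots+\mathbf f_k)$ and $\lambda=1$, we have $M=7k$, and $k$ features enter on $\mathcal W$.

The next theorem shows that one draw of the weights gives sparse solutions for all responses at once.

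*Theorem 3.2:* For every design, with probability at least $1-d^{-100}$,

$$\|\hat\beta(\lambda)\|_0\le196\,L^2\,Q(\hat\beta(\lambda))/\lambda^2\quad\text{for all }\mathbf y\in R^n\text{ and all }\lambda>0.$$

For the ordinary Lasso, the optimality conditions give the same inequality with $196L^2$ replaced by the largest eigenvalue of the Gram matrix of the selected features. That eigenvalue can be of order $d$.

We now compare the path with subset selection. As in [20], only a lower eigenvalue is needed.

*Definition 3.1:* For an integer $s\ge1$, let $\rho(s)=\inf\{\|X\beta\|^2/\|\beta\|_2^2:1\le\|\beta\|_0\le s\}$.

*Assumption 3.1:* The integer $k\ge1$ and the number $\rho\in(0,1]$ satisfy $\rho(k+s)\ge\rho$ for some integer $s\ge196k/\rho$.

Under this assumption we write $m=k/\rho$. We also write $\eta_d=de^{-d-2}+d^{-100}$.

*Theorem 3.3:* Let Assumption 3.1 hold. Fix any $\mathbf y$ and any $\bar\beta$ with $\|\bar\beta\|_0\le k$. There is an event $\mathcal G$ of probability at least $1-\eta_d$ such that the following holds for every $\delta\in(0,Q(0)-Q(\bar\beta))$.

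On $\mathcal G$, there is a largest level $\lambda_\delta>0$ with $Q(\hat\beta(\lambda_\delta))\le Q(\bar\beta)+\delta$, and for all $\lambda\ge\lambda_\delta$,

$$\|\hat\beta(\lambda)\|_0\le CL^2m,\qquad\|\hat\beta(\lambda)\|_1\le(1+2\epsilon)\|\bar\beta\|_1.$$

Moreover,

$$\mathbf E\big[N(\lambda_\delta)1_{\mathcal G}\big]\le C\,\epsilon^{-2}\ell^{5/2}\,m\,\ln\big(2mQ(0)/\delta\big).$$

Taking $\bar\beta$ to solve (1), we find a point of the path that competes with the best subset in error, in number of features and in size of coefficients. The algorithm needs neither $k$ nor $\rho$. This gives a method of the kind requested in [20], at the price of logarithmic factors.

At a fixed level, one logarithm in the model size can be removed.

*Theorem 3.4:* Let Assumption 3.1 hold. Let $\mu\in R^n$ satisfy $\max_j|\langle\mathbf f_j,\mathbf y-\mu\rangle|\le\lambda/2$. Then for every $\bar\beta$ with $\|\bar\beta\|_0\le k$,

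$$\mathbf E\Big[\|X\hat\beta(\lambda)-\mu\|^2+\frac{\lambda^2}{2L}\|\hat\beta(\lambda)\|_0\ \Big|\ \mathcal W\Big]\le\|X\bar\beta-\mu\|^2+14\lambda^2m.$$

The choice $\mu=\mathbf y$ is always allowed, and gives a guarantee for $L_0$-penalized least squares. Taking $\mu$ to be the mean of a noisy response gives an oracle inequality with leading constant one. For a sparse mean we obtain the following.

*Corollary 3.1:* Let Assumption 3.1 hold, and let $\mathbf y=X\bar\beta+\mathbf e$ with $\|\bar\beta\|_0\le k$. Suppose the coordinates of $\mathbf e$ are independent, centered, sub-Gaussian with parameter $\sigma>0$, and independent of the weights. For $\eta\in(0,1)$, let $\lambda=\sigma\sqrt{8\ln(2d/\eta)/n}$.

With probability at least $1-\eta$ over the noise, there is an event $\mathcal G$ for the weights, of probability at least $1-\eta_d$, on which

$$\|X(\hat\beta(\lambda)-\bar\beta)\|^2\le104\,\sigma^2m\ln(2d/\eta)/n,\qquad\max_{\lambda'\ge\lambda}\|\hat\beta(\lambda')\|_0\le CL^2m.$$

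For the same noise vectors,

$$\mathbf E\big[\|\hat\beta(\lambda)\|_0\mid\mathcal W\big]\le28Lm,\qquad\mathbf E\big[N(\lambda)1_{\mathcal G}\big]\le C\epsilon^{-2}\ell^{5/2}m\ln(2+\|\mathbf y\|/\lambda).$$

The proofs are in Appendix A.

## IV. The Weighted Path Versus FoBa

The analysis of FoBa in [20] uses sparse eigenvalues of order $k/\rho^2$, while Assumption 3.1 uses order $k/\rho$. The bound on the number of steps given there grows linearly with $n$ at the recommended threshold, while the bound in Corollary 3.1 grows logarithmically.

FoBa keeps two advantages. It has no shrinkage bias, so its oracle inequality charges $\ln d$ only for small coefficients, and it recovers the support when there are none. We claim no such property. FoBa also needs no logarithmic factor in its model size, and neither does the $O(k/\rho)$-sparse algorithm of Axiotis and Sviridenko [1].

However, the fitted values of FoBa are discontinuous in $\mathbf y$, since it reduces to hard thresholding on an orthonormal design. For procedures with Lipschitz fitted values, the logarithm in Theorem 3.4 is unavoidable.

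*Proposition 4.1:* Let $d=k2^b$ with $k,b\ge1$ integers. There is a design with unit columns and $X^\top X/n\succeq I/2$ that has the following property. Consider any estimator $\hat\beta$, possibly randomized, whose fitted values are $B$-Lipschitz in $\mathbf y$ for each value of its internal randomness. Suppose that for some $\nu>0$,

$$\mathbf E\big[Q(\hat\beta)+\nu\|\hat\beta\|_0\big]\le Q(\bar\beta)+A\nu k$$

for all $\mathbf y$ and all $k$-sparse $\bar\beta$. Then $A\ge\log_2(d/k)/(2\pi B)$.

On this design, Theorem 3.4 with $\epsilon=1$ and weights conditioned on $\mathcal W$ gives $B=1$ and $A=56\ln(1+d)$. This is optimal up to a constant when $k\le\sqrt d$.

## V. Discussion

At penalty levels where $M(\lambda)$ is moderate, long Lasso paths and oversized Lasso models depend on a precise alignment of the column scales. A small random rescaling destroys that alignment, however strongly the features are correlated.

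The results give no bound for the unperturbed path, and Proposition 2.1 shows that no bound in terms of $M$ and $\ln d$ like ours is possible for it. They do not bound the number of steps all the way to $\lambda=0$. They count exact arithmetic operations, and we report no experiments.

We do not know the best power of $\ln d$ in the step bounds. It also remains to determine whether the bias can be removed while keeping stability and a short path.

## Appendix A: Proofs of Theorems

We first describe the main ideas. The scaled residual of the Lasso is the projection of $\mathbf y/\lambda$ onto a polyhedron whose facets are positioned by the weights.

The lower tail of (3) is nearly exponential. Hence a feature that enters the model typically does so by a margin of order $1/L$. This converts a bound on the $L_1$ norm into a bound on the model size.

To count steps, we compute the rate at which the moving projection meets facets. The rate is a sum, over nearly active features, of their correlations with the direction of motion. That direction is orthogonal to all active features. An exact exponential identity shows that the active features behave like a random sample of the nearly active ones. A direction orthogonal to the sample is then almost orthogonal to most of the population. This replaces the number of nearly active features by its square root, up to a logarithm, and makes the count nearly linear.

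Throughout the appendices we use

$$t=1/\lambda,\qquad\gamma=t\hat\beta,\qquad\mathbf u=t\mathbf y-X\gamma,\qquad F=\mathrm{supp}(\hat\beta).$$

A dot denotes $d/dt$, and $P_F$ is the projection onto the span of $\{\mathbf f_j:j\in F\}$. By (3), $\Pr(w_j>x)=e^{-H(x)}$, where

$$H(x)=\frac{(e^{L(x-1)}-1)_+}{d},\qquad h(x)=H'(x)=\frac Ld\,e^{L(x-1)}1_{\{x\ge1\}}\le L\Big(H(x)+\frac1d\Big).\tag{4}$$

We put $H_j=H(|\langle\mathbf f_j,\mathbf u\rangle|)$, $h_j=h(|\langle\mathbf f_j,\mathbf u\rangle|)$ and $\Lambda=\sum_jH_j$. Note that $L\ge\ell\ge1$.

### A. Proof of Theorem 3.1

Write $M_t=M(1/t)=\min_\beta[t^2Q(\beta)+2t\|\beta\|_1]$. Then $M_t/t$ is nondecreasing.

Suppose first that $M_t<1$. A nonzero ordinary Lasso solution has residual norm at least $1/t$, which would force $M_t\ge1$. So that solution is zero, and $t\|\mathbf y\|<1$. Consequently $F=\emptyset$ and all $h_j=0$.

Now suppose that $M_t\ge1$. Evaluating the objective (2) at an ordinary Lasso solution and using $\mathbf Ew_j\le2$ gives

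$$\mathbf E\big[\|\mathbf u\|^2+2\|\gamma\|_1\big]\le2M_t.$$

By Lemmas C.1 and C.2,

$$\mathbf E\Lambda=\mathbf E|F|\le L\,\mathbf E\|\gamma\|_1+\ell\le2LM_t.$$

This proves the size bound.

By Lemma B.1, $\dot{\mathbf u}$ is orthogonal to $\mathbf f_j$ for $j\in F$, and $\|\dot{\mathbf u}\|\le\|\mathbf u\|/t$. Apply Lemma C.3 with $\mathbf g_j=\mathbf f_j$, followed by the Cauchy–Schwarz inequality. For almost every $t$ with $M_t\ge1$,

$$\mathbf E\sum_jh_j|\langle\mathbf f_j,\dot{\mathbf u}\rangle|\le4L\frac{\sqrt{2M_t}}{t}\Big(\sqrt{2\ell LM_t}+\sqrt5\Big)\le21\,L^{3/2}\ell^{1/2}\,\frac{M_t}{t}.$$

The left side is zero when $M_t<1$. By Lemma B.3, its integral over $(0,1/\lambda]$ bounds $\mathbf EN(\lambda)$. Since $M_t/t$ is nondecreasing, $\int_0^{1/\lambda}M_t\,dt/t\le M(\lambda)$. This proves the first step bound.

For the second, use instead $\|\dot{\mathbf u}\|\le\|\mathbf y\|$ and $\mathbf E\Lambda=\mathbf E|F|\le\min(n,d)$. The expected rate is then at most $4L\|\mathbf y\|(\sqrt{\ell\min(n,d)}+\sqrt5)$, and we integrate over $(0,1/\lambda]$. ∎

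### B. Proof of Theorem 3.2

Apply Lemma C.4 with $\mathbf g_j=\mathbf f_j$. For every $\mathbf y$ and $\lambda$, the point $\mathbf u$ satisfies all the constraints, those in $F$ are tight, and $\|\mathbf u\|^2=Q(\hat\beta)/\lambda^2$. ∎

### C. Proof of Theorem 3.3

We need a local form of the preceding results, in which a large residual does no harm. Fix $\mathbf y$, $\bar\beta$ and $m\ge1$. Call a level $\lambda'$ *close* if

$$\|X(\hat\beta(\lambda')-\bar\beta)\|\le7\lambda'\sqrt m,\qquad\|\hat\beta(\lambda')-\bar\beta\|_1\le34\lambda'm.\tag{5}$$

*Lemma A.1:* There is an event $\mathcal G\subset\mathcal W$ of probability at least $1-\eta_d$ on which $|F|\le CL^2m$ at every close level. For every $\lambda>0$, the number $N'$ of steps at close levels $\lambda'\ge\lambda$ satisfies

$$\mathbf E[N'1_{\mathcal G}]\le CL^2\sqrt\ell\,m\ln(2+\|\mathbf y\|/\lambda).$$

*Proof:* Let $\mathbf e=\mathbf y-X\bar\beta$ and $K=\max_j|\langle\mathbf f_j,\mathbf e\rangle|$. Add one orthogonal coordinate to the space, and define

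$$\mathbf g_j=2^{-1/2}\big(\mathbf f_j,\ \langle\mathbf f_j,\mathbf e\rangle/K\big),$$

with last coordinate zero if $K=0$. These vectors are nonrandom and have norm at most one. For all $\mathbf v\in R^n$,

$$\langle\mathbf f_j,t\mathbf e+\mathbf v\rangle=\big\langle\mathbf g_j,\sqrt2\,(\mathbf v,tK)\big\rangle.\tag{6}$$

Let $\mathcal G$ be the intersection of $\mathcal W$ with the event of Lemma C.4 for these vectors. Define the closed, nonrandom set

$$S=\big\{(t,\beta):\ t\|X(\beta-\bar\beta)\|\le7\sqrt m,\ \ t\|\beta-\bar\beta\|_1\le34m,\ \ tK\le10\sqrt m\big\},$$

and write $1_S$ for the indicator that $(t,\hat\beta)\in S$.

We have $\mathbf u=t\mathbf e+\mathbf v$ with $\mathbf v=-tX(\hat\beta-\bar\beta)$. At a close level, feasibility of $\mathbf u$ gives $tK\le\max_jw_j+7\sqrt m$. So on $\mathcal W$, every close level has $1_S=1$.

If $1_S=1$, the vector $\sqrt2(\mathbf v,tK)$ has squared norm at most $298m$. By (6) and Lemma C.4, outside an event of probability $d^{-100}$ we have $|F|\le CL^2m$ whenever $1_S=1$. This proves the first claim. It also gives $\mathbf E[|F|1_S]\le CL^2m$ for each $t$, since always $|F|\le d$.

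Lemma C.2 with all $a_j=1/2$ gives $\mathbf E\exp(\Lambda/2-|F|\ln2)=1$. Using $x\le e^x$, we obtain

$$\mathbf E[\Lambda1_S]\le2\ln2\;\mathbf E[|F|1_S]+2\le CL^2m.\tag{7}$$

By Lemma B.1, $t\dot{\mathbf u}=t\mathbf e+\mathbf v-P_F\mathbf u$. Hence (6) gives $\langle\mathbf f_j,t\dot{\mathbf u}\rangle=\langle\mathbf g_j,\mathbf v'\rangle$, where $\mathbf v'=\sqrt2(\mathbf v-P_F\mathbf u,tK)$. These inner products vanish for $j\in F$. When $1_S=1$ we have $\|\mathbf v'\|^2\le C(m+\|P_F\mathbf u\|^2)$.

Consider an interval $[T,2T]$. Let $t_1$ and $t_2$ be its first and last times with $1_S=1$, if there are any. Put $\phi(t)=\sum_jw_j|\hat\beta_j|$. Lemma B.1 gives $\dot\phi=\|P_F\mathbf u\|^2/t^2\ge0$. The solutions at $t_1$ and $t_2$ differ by at most $68m/T$ in $L_1$ norm, so

$$\int_T^{2T}1_S\|P_F\mathbf u\|^2\frac{dt}t\le2T\big(\phi(t_2)-\phi(t_1)\big)\le136\,m\max_jw_j.\tag{8}$$

By Lemmas B.3 and C.3, the expected number of steps in $[T,2T]$ with $1_S=1$ is at most

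$$4L\,\mathbf E\int_T^{2T}1_S\|\mathbf v'\|\big(\sqrt{\ell\Lambda}+Y\big)\frac{dt}t\le CL\cdot\sqrt m\cdot\sqrt{\ell L^2m}.$$

The last inequality is Cauchy–Schwarz, with (8) and $\mathbf E\max_jw_j\le3$ for the first factor, and (7) and $\mathbf EY^2\le5$ for the second.

There are no steps with $t\|\mathbf y\|<1$. Summing over dyadic intervals up to $1/\lambda$ proves the lemma. ∎

Now take $m=k/\rho$ and work on $\mathcal G$. Apply Lemma B.4 with $\mu=\mathbf y$. At $\lambda_0=\sqrt{\delta/(13m)}$ it gives $Q(\hat\beta)\le Q(\bar\beta)+\delta$. The path is continuous and equals zero at large levels, so $\lambda_\delta$ exists and $\lambda_\delta\ge\lambda_0$.

For $\lambda\ge\lambda_\delta$ we have $Q(\hat\beta)\ge Q(\bar\beta)$. By Lemma B.4, all these levels are close. Lemma A.1, applied at $\lambda_0$, gives the bounds on size and steps.

Finally, $Q(\hat\beta)\ge Q(\bar\beta)$ and optimality in (2) imply $\sum_jw_j|\hat\beta_j|\le\sum_jw_j|\bar\beta_j|$. On $\mathcal W$ this gives the $L_1$ bound. ∎

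### D. Proofs of Theorem 3.4 and Corollary 3.1

Let $\bar F=\mathrm{supp}(\bar\beta)$. Use Lemma C.1 with $W=1+2\epsilon$, multiply by the indicator that all other weights are at most $W$, take expectations, and sum over $j\notin\bar F$. Since $\Pr(\mathcal W)\ge1/2$,

$$\mathbf E\big[|F|\mid\mathcal W\big]\le k+2\ell+\frac L\lambda\,\mathbf E\big[\|\hat\beta_{\bar F^c}\|_1\mid\mathcal W\big].$$

Multiply by $\lambda^2/(2L)$ and combine with (11). Because $(k+2\ell)/(2L)\le3m/2$, Theorem 3.4 follows.

For the corollary, the sub-Gaussian tail bound gives $\max_j|\langle\mathbf f_j,\mathbf e\rangle|\le\lambda/2$ with probability at least $1-\eta$ over the noise. Take $\mu=X\bar\beta$. On $\mathcal W$, Lemma B.4 gives the error bound and shows that every $\lambda'\ge\lambda$ is close. The remaining claims follow from Lemma A.1 and Theorem 3.4. ∎

### E. Proofs of the Propositions

*Proposition 2.1:* Mairal and Yu [13] construct linearly independent $\mathbf g_1,\ldots,\mathbf g_p\in R^p$ and a response $\mathbf y_0$ whose ordinary Lasso path $\alpha(\tau)$, $\tau>0$, has $(3^p+1)/2$ distinct sign patterns. Rescale the design and the response by scalars so that $\|\mathbf g_j\|\le1$ and $\mathbf y_0=\sum_j\alpha_j\mathbf g_j$ with $\|\alpha\|_1=1/2$. Then $\|\alpha(\tau)\|_1\le1/2$ for all $\tau$.

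Add an orthogonal unit vector $\mathbf e_0$. Set $\mathbf f_{j,\pm}=(\mathbf e_0\pm\mathbf g_j)/\sqrt2$ and $\mathbf y=\mathbf e_0+\mathbf y_0$. Give coefficient $\sqrt2|\alpha_j(\tau)|$ to the feature $(j,\mathrm{sgn}\,\alpha_j(\tau))$. The residual is the residual of the original problem plus $r_0\mathbf e_0$, where $r_0=1-\|\alpha(\tau)\|_1\ge1/2$.

The optimality conditions hold at level $(r_0+\tau)/\sqrt2>8^{-1/2}$. For each $j$ at most one of the features $(j,\pm)$ is tight, so the tight features are independent and the solution is unique. Distinct sign patterns give distinct supports. Finally, $M(8^{-1/2})\le8\|\mathbf y\|^2\le10$. This proves part 1.

For part 2, take orthonormal $\mathbf e_0,\ldots,\mathbf e_d$, and let $\mathbf f_j=w_j\mathbf e_0/4+\mathbf e_j/2$, $\mathbf y=\mathbf e_0$ and $\lambda=1/8$. The Gram matrix is $\Sigma=ww^\top/16+I/4$. For a positive vector the optimality condition reads $\Sigma\beta=w/8$, and its solution is a positive multiple of $w$. ∎

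*Proposition 3.1:* Uniqueness is part of Lemma B.1. That lemma also shows that $X\hat\beta$ equals $\mathbf y$ minus its projection onto a convex set, and such a map is 1-Lipschitz. The approximation claim holds because the weighted and ordinary objectives differ by a factor between $1$ and $1+2\epsilon$ on $\mathcal W$.

Call $t$ *critical for $i$* if constraint $i$ is tight and $\hat\beta_i=0$. By Lemma B.2, this means $c_i(t)=w_i$. Every step of $i$ occurs at such a time. There are almost surely finitely many of them, since $c_i$ has finitely many linear pieces and does not depend on $w_i$.

If $t$ is critical for both $i$ and $j$, it is critical for $i$ in the problem without feature $j$. These finitely many times do not depend on $w_j$. So almost surely $c_j(t)\ne w_j$ at all of them. ∎

*Proposition 4.1:* Work in orthonormal coordinates, with $k$ blocks of $b$ coordinates and one private coordinate for each feature. For each block and each $\theta\in\{\pm1\}^b$, include the feature that equals $\theta/\sqrt{2b}$ on the block and $1/\sqrt2$ on its private coordinate. The Gram matrix dominates $I/2$.

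Let $\mathbf y$ have independent $N(0,\nu/(2B))$ block coordinates and zero private coordinates. In each block choose the feature whose signs match those of $\mathbf y$, and let $\bar\beta$ be the least squares fit on these $k$ orthonormal features. With expectations now taken over $\mathbf y$ as well,

$$\mathbf E[Q(0)-Q(\bar\beta)]=\sum_{i=1}^k\frac{\mathbf E\|\mathbf y_{\text{block }i}\|_1^2}{2b}\ge\frac{kb\nu}{2\pi B}.$$

For the estimator we use the degrees-of-freedom calculation familiar from [18]. On the set where $\mathrm{supp}(\hat\beta)=F$, the Lipschitz map $(I-P_F)X\hat\beta$ vanishes, so its derivative vanishes almost everywhere on that set. The Jacobian of $X\hat\beta$ in the block coordinates therefore has rank at most $\|\hat\beta\|_0$ and norm at most $B$. Its divergence is at most $B\|\hat\beta\|_0$.

Stein's identity now gives

$$\mathbf E[Q(0)-Q(\hat\beta)]\le2\,\mathbf E\langle\mathbf y,X\hat\beta\rangle\le\nu\,\mathbf E\|\hat\beta\|_0.$$

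Averaging the assumed inequality over $\mathbf y$ yields $A\nu k\ge kb\nu/(2\pi B)$. ∎

## Appendix B: Properties of the Path

The first lemma collects standard facts [7], [18].

*Lemma B.1:* A vector $\hat\beta$ solves (2) if and only if

$$|\langle\mathbf f_j,\mathbf u\rangle|\le w_j\ \text{ for all }j,\qquad\langle\mathbf f_j,\mathbf u\rangle=w_j\,\mathrm{sgn}(\hat\beta_j)\ \text{ for }j\in F.\tag{9}$$

In that case $\mathbf u$ is the projection of $t\mathbf y$ onto $\{\mathbf v:|\langle\mathbf f_j,\mathbf v\rangle|\le w_j\text{ for all }j\}$.

Almost surely, for all $\mathbf y$ and $t$, the solution is unique and its features are linearly independent. The map $t\mapsto\gamma$ is continuous with finitely many linear pieces. Except at finitely many times,

$$\dot{\mathbf u}=(I-P_F)\mathbf y=\frac{(I-P_F)\mathbf u}t,\qquad\frac d{dt}\sum_jw_j|\hat\beta_j|=\frac{\|P_F\mathbf u\|^2}{t^2}.$$

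*Proof:* Condition (9) is the subgradient condition. It places $t\mathbf y-\mathbf u=X\gamma$ in the normal cone of the polyhedron at $\mathbf u$.

For each linearly dependent set of features, fix a nontrivial relation $\sum a_j\mathbf f_j=0$. If all its constraints are tight at some point, then $\sum\pm a_jw_j=0$ for some choice of signs. This has probability zero. So the tight features are independent at every point, and uniqueness of $\mathbf u$ gives uniqueness of $\gamma$.

If the support is $F$ and the signs are $\theta$, then

$$\gamma_F=\Sigma_F^{-1}(t\mathbf b-\omega),\qquad\mathbf b=(\langle\mathbf f_j,\mathbf y\rangle)_{j\in F},\quad\omega=(\theta_jw_j)_{j\in F},\tag{10}$$

where $\Sigma_F$ is the Gram matrix. The times at which this vector has $\theta_j\gamma_j\ge0$ and gives a feasible $\mathbf u$ form a closed interval, and on that interval it is the solution. Finitely many such intervals cover $(0,\infty)$.

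The two formulas follow by differentiating (10) and using $\omega^\top\Sigma_F^{-1}\omega=\|P_F\mathbf u\|^2$. ∎

Let $\hat\beta^{(j)}$ and $\mathbf u^{(j)}$ refer to the problem with feature $j$ removed, and put $c_j(t)=|\langle\mathbf f_j,\mathbf u^{(j)}\rangle|$. This function depends only on the other weights, denoted $w_{-j}$.

*Lemma B.2:* If $w_j\ge c_j$, then $\hat\beta=\hat\beta^{(j)}$. If $w_j<c_j$, then $|\gamma_j|\ge c_j-w_j>0$.

*Proof:* In the first case $\hat\beta^{(j)}$ satisfies (9). In either case, the conditions (9) for $i\ne j$ show that $\mathbf u$ is the projection of $t\mathbf y-\gamma_j\mathbf f_j$ onto the polyhedron without constraint $j$. Hence $\|\mathbf u-\mathbf u^{(j)}\|\le|\gamma_j|$, and $c_j\le w_j+|\gamma_j|$. ∎

The next lemma is a level-crossing formula of Kac–Rice type.

*Lemma B.3:* Let $S$ be a nonrandom Borel set of pairs $(t,\beta)$. The expected number of steps with $(t,\hat\beta)\in S$ is at most

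$$\mathbf E\int_0^\infty1_S(t,\hat\beta)\sum_jh_j\,|\langle\mathbf f_j,\dot{\mathbf u}\rangle|\,dt.$$

*Proof:* Fix $j$ and condition on $w_{-j}$. By Lemma B.2, at a step of feature $j$ we have $c_j(t)=w_j$ and $\hat\beta=\hat\beta^{(j)}$.

The weight $w_j$ has density $he^{-H}$. Change variables on each nonconstant linear piece of $c_j$; constant pieces are hit with probability zero. The conditional expected number of steps of $j$ in $S$ is at most

$$\int_0^\infty1_S(t,\hat\beta^{(j)})\,h(c_j)\,|\dot c_j|\,e^{-H(c_j)}\,dt.$$

The last factor is the conditional probability that $w_j>c_j(t)$. On that event the two problems have the same solution in a neighborhood of $t$. So $\hat\beta^{(j)}=\hat\beta$, $h(c_j)=h_j$ and $|\dot c_j|=|\langle\mathbf f_j,\dot{\mathbf u}\rangle|$ for almost every such $t$.

Write the last factor as the expectation of the indicator of this event, make these substitutions, and bound the indicator by one. Then take expectations and sum over $j$. ∎

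The last lemma combines the sharp oracle inequality argument of [10] with Maurey's sampling argument, as used in [15].

*Lemma B.4:* Let Assumption 3.1 and $\mathcal W$ hold. Let $\bar F=\mathrm{supp}(\bar\beta)$ have at most $k$ elements, and suppose $\max_j|\langle\mathbf f_j,\mathbf y-\mu\rangle|\le\lambda/2$. Then

$$\|X\hat\beta-\mu\|^2+\frac\lambda2\|\hat\beta_{\bar F^c}\|_1\le\|X\bar\beta-\mu\|^2+\frac{49}4\lambda^2m.\tag{11}$$

If also $\|X\hat\beta-\mu\|\ge\|X\bar\beta-\mu\|$, then $\lambda$ is close in the sense of (5).

*Proof:* Put $\Delta=(\hat\beta-\bar\beta)/\lambda$, $x=\|X\Delta\|$, $a=\|\Delta_{\bar F}\|_1$ and $b=\|\Delta_{\bar F^c}\|_1$. By (9) and $1\le w_j\le3$,

$$\begin{aligned}D&:=\lambda^{-2}\big(\|X\bar\beta-\mu\|^2-\|X\hat\beta-\mu\|^2\big)\\&=x^2+2\langle\mathbf u,X\Delta\rangle-2\lambda^{-1}\langle\mathbf y-\mu,X\Delta\rangle\\&\ge x^2+(2b-6a)-(a+b).\end{aligned}$$

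Form $\tilde\Delta$ by replacing $\Delta_{\bar F^c}$ with the average of $s$ independent one-sparse vectors. Each has entry $b\,\mathrm{sgn}(\Delta_j)$ at an index $j\notin\bar F$ chosen with probability $|\Delta_j|/b$. If $b=0$, take $\tilde\Delta=\Delta$.

The vector $\tilde\Delta$ is $(k+s)$-sparse and has mean $\Delta$. Therefore

$$\rho a^2/k\le\rho\|\Delta_{\bar F}\|_2^2\le\mathbf E\|X\tilde\Delta\|^2\le x^2+b^2/s,$$

where the expectation is over the sampling. Since $s\ge196m$, we get $a\le\sqrt m\,x+b/14$. It follows that

$$D\ge x^2-7\sqrt m\,x+b/2\ge b/2-49m/4.$$

This proves (11). If $D\le0$, then $x\le7\sqrt m$, $b\le24.5m$ and $a\le8.75m$, which gives (5). ∎

## Appendix C: Properties of the Random Weights

In Lemmas C.1–C.3, both $\mathbf y$ and $t$ are fixed. The first lemma says that a selected coefficient is typically not much smaller than $\lambda/L$.

*Lemma C.1:* For every $j$ and every $W\in[1,\infty]$,

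$$\Pr(j\in F,\ w_j\le W\mid w_{-j})\le L\,\mathbf E\big[|\gamma_j|1_{\{w_j\le W\}}\mid w_{-j}\big]+\ell/d.$$

*Proof:* Let $G=1-e^{-H}$ and $c=\min(c_j,W)$. By Lemma B.2 the left side is $G(c)$, and we may assume $c>1$.

By (4) and $He^{-H}\le1-e^{-H}$, we have $G'\le LG+(L/d)e^{-H}$ on $(1,\infty)$. Integrating gives

$$G(c)\le L\int_1^cG(x)\,dx+\frac Ld\,(\mathbf Ew_j-1)\le L\,\mathbf E[(c-w_j)_+\mid w_{-j}]+\frac\ell d.$$

By Lemma B.2, $(c-w_j)_+\le|\gamma_j|1_{\{w_j\le W\}}$. ∎

The next identity says that $F$ behaves like a Poisson sample with intensities $H_j$, although these intensities are themselves random. Its first part is an analogue of the sampling lemma of [8]. Its second part is a likelihood ratio identity of the kind known for stopping sets of Poisson processes [3], [22].

*Lemma C.2:* We have $\mathbf E\Lambda=\mathbf E|F|$. For all nonrandom $a_1,\ldots,a_d>0$,

$$\mathbf E\Big[\prod_{j\in F}a_j\cdot\exp\Big(\sum_{j=1}^d(1-a_j)H_j\Big)\Big]=1.$$

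*Proof:* By Lemma B.2, $|\langle\mathbf f_j,\mathbf u\rangle|=\min(w_j,c_j)$, so $H_j=\min(\xi_j,H(c_j))$. Thus

$$\mathbf E[H_j\mid w_{-j}]=1-e^{-H(c_j)}=\Pr(j\in F\mid w_{-j}).$$

This proves the first claim.

Fix a set $T$ of independent features and signs $\theta$ on $T$. Formula (10) defines a candidate solution and a vector $\mathbf u(w_T)$, both depending only on $w_T$. Let $\Omega$ be the set of $w_T$ for which the candidate has signs $\theta$.

Up to a null set, the signed support equals $(T,\theta)$ exactly when $w_T\in\Omega$ and $w_j\ge|\langle\mathbf f_j,\mathbf u(w_T)\rangle|$ for all $j\notin T$. On this event every $H_j$ is a function of $w_T$.

Suppose instead that the weights are independent with survival functions $e^{-a_jH}$. The same event then has probability

$$\int_\Omega\prod_{j\in T}a_jh(w_j)\,\exp\Big(-\sum_{j=1}^da_jH_j\Big)\,dw_T.$$

Comparison with the case $a_j\equiv1$ shows that this integral is the expectation in the lemma restricted to the event. Under the new law these probabilities sum to one over all $(T,\theta)$. ∎

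We combine this identity with the PAC-Bayesian margin argument of [11].

*Lemma C.3:* Let $\mathbf g_1,\ldots,\mathbf g_d$ be nonrandom vectors of norm at most one in a Euclidean space. There is a random variable $Y\ge0$ with $\mathbf EY^2\le5$ such that

$$\sum_jh_j|\langle\mathbf g_j,\mathbf v\rangle|\le4L\|\mathbf v\|\big(\sqrt{\ell\Lambda}+Y\big)$$

simultaneously for all $\mathbf v$ orthogonal to $\{\mathbf g_j:j\in F\}$.

*Proof:* Let $I_j(\mathbf z)$ be the indicator of $|\langle\mathbf g_j,\mathbf z\rangle|\ge\sqrt{2\ell}$, and define

$$\Gamma(\mathbf z)=\frac12\sum_jH_jI_j(\mathbf z)-\ln2\sum_{j\in F}I_j(\mathbf z).$$

Lemma C.2 with $a_j=1-I_j(\mathbf z)/2$ gives $\mathbf Ee^{\Gamma(\mathbf z)}=1$ for each $\mathbf z$.

Let $\mathbf E_{\mathbf z}$ denote expectation over a standard Gaussian vector, and put $Z=\mathbf E_{\mathbf z}e^{\Gamma(\mathbf z)}$. Then $\mathbf EZ=1$. By Markov's inequality, $V=\max(\ln Z,0)$ satisfies $\Pr(V>x)\le e^{-x}$. Hence $Y=1+V$ has $\mathbf EY^2\le5$.

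Shifting the Gaussian and applying Jensen's inequality gives, for every vector $\mathbf b$,

$$\mathbf E_{\mathbf z}\Gamma(\mathbf b+\mathbf z)\le\ln Z+\|\mathbf b\|^2/2.$$

Let $\mathbf v$ be a unit vector orthogonal to $\{\mathbf g_j:j\in F\}$. For $a>0$, take $\mathbf b=\sqrt{2\ell}\,\mathbf v/a$.

- If $|\langle\mathbf g_j,\mathbf v\rangle|\ge a$, then $\mathbf E_{\mathbf z}I_j(\mathbf b+\mathbf z)\ge1/2$.
- If $j\in F$, then $\mathbf E_{\mathbf z}I_j(\mathbf b+\mathbf z)\le e^{-\ell}\le1/d$.

Let $n_a$ be the sum of $H_j$ over all $j$ with $|\langle\mathbf g_j,\mathbf v\rangle|\ge a$. The preceding bounds give $n_a/4-\ln2\le V+\ell/a^2$. Also $n_a\le\Lambda$. Therefore

$$\sum_jH_j|\langle\mathbf g_j,\mathbf v\rangle|=\int_0^1n_a\,da\le\int_0^\infty\min\Big(\Lambda,\frac{4\ell}{a^2}\Big)da+4V+3=4\sqrt{\ell\Lambda}+4V+3.$$

The lemma follows from $h_j\le L(H_j+1/d)$. ∎

The final lemma says that a polyhedron with these random offsets has no face of high codimension near the origin.

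*Lemma C.4:* Let $\mathbf g_1,\ldots,\mathbf g_d$ be nonrandom vectors of norm at most one, and let $\mathcal P=\{\mathbf v:|\langle\mathbf g_j,\mathbf v\rangle|\le w_j\text{ for all }j\}$. With probability at least $1-d^{-100}$, every $\mathbf v\in\mathcal P$ has at most $196L^2\|\mathbf v\|^2$ tight constraints.

*Proof:* As in Lemma B.1, the tight vectors are almost surely independent at every point.

Suppose some point violates the claim. Replace it by the point of least norm on the face defined by its tight constraints. The new point $\mathbf v$ also violates the claim. It lies in the span of its own tight vectors, since otherwise a small move toward that span would reduce its norm within the face.

Let $r$ be the number of tight constraints at $\mathbf v$. A point with a tight constraint has norm at least one. Hence

$$r>196L^2,\qquad\|\mathbf v\|\le R:=\sqrt r/(14L).$$

We bound the probability $p_r$ that such a point exists for a given $r$.

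Fix a set $T$ of $r$ independent vectors and signs $\theta$. Let $\mathbf v(w_T)$ be the point of their span with $\theta_j\langle\mathbf g_j,\mathbf v\rangle=w_j$ for $j\in T$. The probability that it lies in $\mathcal P$ and has norm at most $R$ is

$$\int_{\|\mathbf v(w_T)\|\le R}\ \prod_{j\in T}h(w_j)\,\exp\Big(-\sum_{j=1}^dH(|\langle\mathbf g_j,\mathbf v\rangle|)\Big)\,dw_T.\tag{12}$$

For each of the $2d$ signed indices $i=(j,\pm)$, define

$$\psi_i(\mathbf v)=d^{-1}e^{L(\pm\langle\mathbf g_j,\mathbf v\rangle-1)},\qquad\Psi=\sum_i\psi_i,\qquad q_i=\psi_i/\Psi.$$

By (4), $H(|\langle\mathbf g_j,\mathbf v\rangle|)\ge\psi_{(j,+)}+\psi_{(j,-)}-2/d$, and $h(w_j)\le L\psi_{(j,\theta_j)}$ for $j\in T$. Since $\Psi^re^{-\Psi}\le r!$, the integrand in (12) is at most

$$e^2L^r\,r!\sup_{\|\mathbf v\|\le R}\prod_{j\in T}q_{(j,\theta_j)}(\mathbf v).$$

The domain of integration is a linear image of an $r$-dimensional ball of radius $R$. The determinant has absolute value at most one by Hadamard's inequality. So the domain has volume at most $(2\pi eR^2/r)^{r/2}$.

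Sum over $(T,\theta)$, and absorb the factor $r!$ by passing to ordered sequences of signed indices:

$$p_r\le e^2\Big(\frac{\sqrt{2\pi e}}{14}\Big)^r\sum_{i_1,\ldots,i_r}\ \sup_{\|\mathbf v\|\le R}\ \prod_{a=1}^rq_{i_a}(\mathbf v).\tag{13}$$

The sum is a Shtarkov sum [17], and we bound it by online gradient descent [21]. Each function $\phi_i=-\ln q_i$ is convex with gradient norm at most $2L$. Given a sequence, set

$$\mathbf v_1=0,\qquad\mathbf v_{a+1}=\mathbf v_a-\tau\nabla\phi_{i_a}(\mathbf v_a),\qquad\tau=R/(2L\sqrt r).$$

Expanding $\|\mathbf v_{a+1}-\mathbf v\|^2$, using convexity and telescoping gives, for $\|\mathbf v\|\le R$,

$$\sum_{a=1}^r\big[\phi_{i_a}(\mathbf v_a)-\phi_{i_a}(\mathbf v)\big]\le\frac{R^2}{2\tau}+2\tau L^2r=2LR\sqrt r=\frac r7.$$

So each supremum in (13) is at most $e^{r/7}\prod_aq_{i_a}(\mathbf v_a)$. Because $\mathbf v_a$ depends only on $i_1,\ldots,i_{a-1}$, these products sum to one. Therefore

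$$p_r\le e^2\big(\sqrt{2\pi e}\,e^{1/7}/14\big)^r\le e^{2-r}.$$

Summing over $r>196L^2$ gives at most $e^{3-196L^2}\le d^{-100}$. ∎
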